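# A Quantum Interior Point Method for Second-Order Cone Optimization with Polylogarithmic Dependence on Dimension and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a quantum interior point method that prepares the optimal solution of a nondegenerate second-order cone optimization problem as a quantum state. Its cost is polylogarithmic in both the number of variables and the inverse precision. The data are given by block encodings and scaled so that the solution has norm of order one. Suppose that there are $n$ cones, that the Newton matrix at the optimum has an inverse of norm at most $\kappa$, and that strict complementarity holds with margin $\sigma$. Then the method uses $\tilde O(\mathrm{poly}(n)\,\kappa\,\sigma^{-3/2})$ queries and gates. For fixed $n$ and $\sigma$, this number of queries is optimal up to logarithmic factors. The method follows the central path in a space of $2n$ scalars, which it learns only to low accuracy. It gains the remaining digits from a residue formula evaluated in superposition.

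## 1 Introduction

A Second-Order Cone Optimization (SOCO) problem minimizes a linear function of $K$ variables, subject to $m$ linear equations and to membership in a product of $n$ Lorentz cones

$$\{(x_0,x_1)\in\mathbb R\times\mathbb R^{k-1}: x_0\ge\|x_1\|\}.$$

The cones can be very large. Norm-constrained least squares, for example, needs only a handful of them, whatever the number of variables. Interior point methods (IPMs) exploit this and need $O(\sqrt n\log(1/\epsilon))$ iterations [15].

A quantum computer can prepare the solution of a linear system in time polynomial in the condition number and polylogarithmic in the dimension [12] and in $1/\epsilon$ [5]. Quantum IPMs (QIPMs) use such solvers, but they read out every iterate and so pay a factor of at least $K$. Reading out fewer numbers does not settle the matter. A single data-dependent number, such as a Lagrange multiplier, costs $\Omega(1/\epsilon)$ queries to learn to accuracy $\epsilon$. We show that SOCO nevertheless admits the same kind of guarantee as linear systems.

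### 1.1 Literature Review

Kerenidis, Prakash and Szilágyi [13] proposed the first QIPM for SOCO. Our starting point is the inexact-feasible method of Augustino, Terlaky and Zuluaga [3]. They avoid a polynomial dependence on $1/\epsilon$ through iterative refinement with classically computed residuals. Their stated running time is $\tilde O(\sqrt n K\theta\kappa)$, where $\theta$ is a block-encoding normalization and $\kappa$ bounds the condition numbers of the Newton systems. They ask whether the dependence on $\kappa$ can be made polylogarithmic. A recent successor [2] reports $\tilde O(\sqrt n(K\kappa_A^2+K^2))$, where $\kappa_A$ is the condition number of the constraint matrix. These methods return classical vectors.

The multiplicative weights method of Franco Garrido, Dalzell and McArdle [8] works in a different access model. It makes $\tilde O(\sqrt n\gamma^5+\sqrt m\gamma^4)$ queries, with $\gamma$ proportional to $1/\epsilon$. This is independent of the cone sizes, but polynomial in $m$ and in the precision.

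Other work keeps the iterate quantum. The cost of coherent gradient and Newton iterations grows exponentially with the number of steps [7, 17], and series methods such as [19] require a weak nonlinearity. We know of no earlier algorithm for SOCO that is polylogarithmic in $K$, $m$ and $1/\epsilon$ together, even for one cone.

We borrow several ideas:

- the regularized central path, which is of the type studied in [20];
- self-concordance of saddle functions [16];
- the Lagrange–Good formula [10];
- contour integrals as linear combinations of unitaries [18];
- the augmentation of a linear system by one coordinate [6];
- well-conditioned extrapolation [14];
- analyticity of central paths at their endpoint [11].

### 1.2 Contributions

Assume that the data are block-encoded with normalization one, and that some primal-dual optimal solution has norm at most one. We prove the following.

1. For every such instance, degenerate or not, the point of the regularized central path with parameter $\mu\le1$ can be block-encoded to error $\epsilon$ with $\tilde O(\mathrm{poly}(n)/\mu)$ queries (Theorem 1).
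2. If the Newton matrix at the optimum has an inverse of norm at most $\kappa$, and $\sigma$ is the margin of strict complementarity, then the optimal solution can be block-encoded to error $\epsilon$ with
$$\tilde O\big(\mathrm{poly}(n)\,\kappa\,\sigma^{-3/2}\big)$$
queries (Theorem 3). This is always at most $\mathrm{poly}(\kappa,\log(1/\epsilon))$. Degenerate instances also admit polylogarithmic precision, given instance-dependent parameters (Theorem 2).
3. For constant $n$ and $\sigma$, preparing the solution state requires $\Omega(\kappa\log(1/\epsilon))$ queries (Theorem 4). This is essentially the known bound for linear systems. It answers the question of [3] negatively when the data are available only through block encodings.

The query counts do not depend on $K$ or $m$, and the gate counts depend on them polylogarithmically. No quantum RAM is used beyond what the input unitaries may need.

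Two limitations should be kept in mind. The output is a quantum state or a block encoding, as in [5, 12]. Also, our scaling forces $\kappa\ge\sqrt n/3$, so the gain is exponential only when there are few cones. We have not optimized the exponent of $n$.

Section 2 collects the tools. Section 3 reduces the central path to a saddle function of $2n$ variables, and Section 4 proves the analytic estimates. Section 5 contains the algorithm and its analysis, and Section 6 concludes.

## 2 Preliminaries

Transposes never involve conjugation. Norms of complex vectors are Hermitian, and $\|v\|_B^2=v^*Bv$. Constants in $O(\cdot)$ are absolute. The notation $\tilde O$ hides powers of logarithms of the displayed parameters and of $1/\epsilon$. In gate counts it also hides powers of $\log(K+m)$. We write $|v\rangle$ for the state proportional to $v$.

### 2.1 Block encodings

A unitary *encodes* a matrix $Y$ with normalization $\alpha$ and error $\delta$ if $\alpha$ times its top-left block is within $\delta$ of $Y$. Vectors and scalars are treated as matrices.

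**Proposition 1** ([9], Lemmas 22, 52, 53 and Theorems 30, 41). *Let $Y$ be encoded with normalization $\alpha$.*

1. *Normalizations multiply under products. A sum $\sum_j\gamma_jY_j$, where $Y_j$ has normalization $\alpha_j$, has normalization $\sum_j|\gamma_j|\alpha_j$. It takes one call to the unitary that applies the $j$-th encoding when a control register holds $j$.*
2. *(Amplification.) If $\|Y\|\le\beta$, then $Y$ can be encoded with normalization $2\beta$ using $\tilde O(1+\alpha/\beta)$ calls.*
3. *(Inversion.) If $\|Y^{-1}\|\le\beta$, then $Y^{-1}$ can be encoded with normalization $4\beta$ using $\tilde O(\alpha\beta)$ calls.*

*In parts 2 and 3 the cost is logarithmic in the inverse target error. An input error $\delta$ adds at most $\sqrt\delta$ times a polynomial in $\alpha$, $\beta$ and the number of calls.*

We nest these operations to constant depth. Internal errors of size $(\epsilon\mu/n)^{O(1)}$ therefore suffice, and we leave them implicit.

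Our matrices will depend on a parameter $\xi$ held in a control register, but only through reversible arithmetic and controlled rotations. The same queries then serve all values of $\xi$. In particular, an average over a product grid costs no more queries than one of its terms.

### 2.2 Holomorphic functions

We use two standard facts.

- *Cauchy estimates.* If $F$ is holomorphic and bounded by $\Lambda$ on a Euclidean ball of radius $h$, then its $j$-th derivative at the center has norm $O(\Lambda/h^j)$ for $j\le3$, in any dimension.
- *Quadrature.* If $F$ is holomorphic and bounded by $\Lambda$ on $1/2\le|\omega|\le2$, then its mean over the $J$-th roots of unity is within $O(\Lambda2^{-J})$ of its mean over the unit circle.

## 3 The Central Path for SOCO Problems

### 3.1 The primal and dual problems

Let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_n$, with blocks $x_i=(x_{i0},x_{i1})$ of known sizes. We consider

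$$\min\{c^\top x: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\in\mathcal K\},$$

and write $z=(x,y)$. The Jordan product is

$$x_i\circ s_i=(x_i^\top s_i,\ x_{i0}s_{i1}+s_{i0}x_{i1}),$$

with unit $e_i=(1,0)$. We write $\mathrm{Arw}(x)$ for the symmetric matrix of the map $s\mapsto x\circ s$.

**Assumption 1.** The real data $A,b,c$ are encoded exactly with normalization one. There is an optimal pair $z^*=(x^*,y^*)$ with zero duality gap and $\|z^*\|\le1$.

A *query* is a controlled call to one of the three unitaries or to its inverse. If the given normalization is $\theta$ and $\|z^*\|\le R$ with $R\ge1$, one passes to $(A/\theta,\,b/(\theta R),\,c/(\theta R))$. All parameters below refer to the scaled instance, so our $\kappa$ absorbs the factor $\theta$.

Let $X=\mathrm{Arw}(x^*)$ and $S=\mathrm{Arw}(s^*)$. The Newton matrix at the optimum is

$$M=\begin{pmatrix}A&0\\ S&-XA^\top\end{pmatrix}.$$

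**Assumption 2** (used only where stated). We are given $\kappa\ge1\ge\sigma>0$ with $\|M^{-1}\|\le\kappa$ and $X+S\succeq\sigma I$.

The matrix $M$ is invertible under strict complementarity together with primal and dual nondegeneracy [1]. Eliminating its first block row gives the nullspace system of [3], for the unscaled direction, evaluated at the optimum.

The matrices $X$ and $S$ commute and are positive semidefinite. A common unit eigenvector $v$ satisfies

$$1/\kappa\le\|M^\top(0,v)\|\le v^\top(X+S)v,$$

so $\sigma=1/\kappa$ is always admissible. Moreover $\sqrt n\,\sigma\le\|x^*+s^*\|\le3$, and hence $n\le9\kappa^2$.

### 3.2 The regularized central path

For $\mu>0$ consider the system

$$Ax+\mu y=b,\qquad s=c-A^\top y+\mu x,\qquad x\circ s=\mu e,\qquad x,s\in\operatorname{int}\mathcal K. \tag{1}$$

It is the optimality condition for minimizing $f(x)-\frac\mu2\sum_i\ln(x_{i0}^2-\|x_{i1}\|^2)$, where

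$$f(x)=c^\top x+\frac1{2\mu}(Ax-b)^\top(Ax-b)+\frac\mu2x^\top x .$$

By strong convexity, (1) has a unique solution $z(\mu)$, which is real-analytic in $\mu$.

**Lemma 1.** *We have $\|z(\mu)\|\le1+\sqrt n$, and every limit point of $z(\mu)$ as $\mu\to0$ is optimal.*

*Proof.* The linear equations give $(x-x^*)^\top(s-s^*)=\mu z^\top(z-z^*)$. The left side equals $n\mu-x^\top s^*-s^\top x^*$, which is at most $n\mu$. Hence $\|z\|^2\le n+\|z\|$. For the second claim, pass to the limit in (1). ∎

### 3.3 Reduction to $2n$ scalars

Write $x=(t,u)$, with $t_i=x_{i0}$ and $u_i=x_{i1}$, and split $A=(A_t,A_u)$ and $c=(c_t,c_u)$ accordingly. For $p=(t,\lambda)\in\mathbb C^{2n}$, put $d_i=\lambda_i/t_i$ and let $D$ multiply block $u_i$ by $d_i$. When every $\operatorname{Re}d_i>0$, define

$$L(p,u)=f(t,u)+\frac12\sum_i\big[d_i(u_i^\top u_i-t_i^2)+\mu\ln d_i\big].$$

Put $y=(b-Ax)/\mu$ and $w=(u,y)$. Stationarity of $L$ in $u$ then reads $Hw+g=0$, where

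$$H=\begin{pmatrix}\mu I+D&-A_u^\top\\-A_u&-\mu I\end{pmatrix},\qquad g=\begin{pmatrix}c_u\\ b-A_tt\end{pmatrix}.$$

Changing the sign of the second block row of $H$ gives a matrix with Hermitian part $\succeq\mu I$. Thus $\|H^{-1}\|\le1/\mu$.

Let $z_\mu(p)=(t,u,y)$ be the resulting point, and let $\Phi_\mu(p)$ be the stationary value of $L$. Both are holomorphic in $p$, and

$$\Phi_\mu(p)=\varphi(p)+c_t^\top t-\tfrac12g^\top H^{-1}g,\qquad \varphi(p)=\tfrac\mu2t^\top t-\tfrac12\lambda^\top t+\tfrac\mu2\sum_i\ln d_i. \tag{2}$$

**Lemma 2.** *If a real $p>0$ is a stationary point of $\Phi_\mu$, then $z_\mu(p)=z(\mu)$ and $\lambda_i=s_{i0}(\mu)$.*

*Proof.* Let $s=\nabla f(x)=c-A^\top y+\mu x$. Stationarity in $u_i$ gives $s_{i1}=-d_iu_i$. Stationarity in $\lambda_i$ gives $t_i^2-\|u_i\|^2=\mu/d_i$. Stationarity in $t_i$ then gives

$$s_{i0}=\frac{\lambda_i}2\Big(1+\frac{\|u_i\|^2}{t_i^2}\Big)+\frac\mu{2t_i}=\lambda_i .$$

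So $s_i=d_i(t_i,-u_i)$, and (1) holds. ∎

## 4 Technical Results

### 4.1 Self-concordance in the complex domain

For real $p>0$, define the local metric

$$W=W_\mu(p)=\mu^{-1}\operatorname{diag}\big(\nabla^2_{tt}\Phi_\mu,\ -\nabla^2_{\lambda\lambda}\Phi_\mu\big).$$

**Lemma 3.** *We have $W\succeq\frac12\operatorname{diag}(p)^{-2}$. For every complex $\delta$ with $\|\delta\|_W\le1/10$:*

*(a) the ratios $d_i'$ at $p+\delta$ satisfy $|d_i'/d_i-1|\le0.3$, and in particular $\operatorname{Re}d_i'\ge|d_i'|/2$;*

*(b) $\Phi_\mu(p+\delta)$ differs from its quadratic Taylor polynomial at $p$ by $O(\mu\|\delta\|_W^3)$;*

*(c) $\|z_\mu(p+\delta)-z_\mu(p)\|=O(\|\delta\|_W)$.*

*Proof.* Write $\delta=(t_i\tau_i,\lambda_i\ell_i)_i$, and let $\bar u$ be the stationary point at $p$. Products such as $\tau\bar u$ are taken blockwise. Let

$$Q=\nabla^2f=\mu I+A^\top A/\mu,\qquad B=Q_{uu}+D\succeq D.$$

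Substitute $u_i=(1+\tau_i)\bar u_i+v_i$. Then

$$L(p+\delta,u)=L_2(\tau,\ell,v)+\tfrac12v^\top Ev+\tfrac\mu2\sum_i\ln d_i',$$

where $E$ multiplies block $i$ by $d_i'-d_i=d_i(\ell_i-\tau_i)/(1+\tau_i)$, and

$$L_2=f\big((1+\tau)t,\,(1+\tau)\bar u+v\big)+\tfrac12\sum_id_i\Big\{(1+\ell_i)\big[(1+\tau_i)(\|\bar u_i\|^2-t_i^2)+2\bar u_i^\top v_i\big]+v_i^\top v_i\Big\}.$$

The function $L_2$ is a quadratic polynomial, and its Hessian in $v$ is $B$. Its stationary point in $v$ is $\hat v=v^\tau+v^\ell$. Here $v^\tau$ minimizes $\|(\tau t,\tau\bar u+v)\|_Q^2+\|v\|_D^2$, and $v^\ell=-B^{-1}D\ell\bar u$. Both are linear in $\delta$.

Restoring the term in $E$ moves the stationary point to the solution of $v-\hat v=-B^{-1}Ev$. It follows that

$$\Phi_\mu(p+\delta)=L_2(\tau,\ell,\hat v)+\tfrac12\hat v^\top Ev+\tfrac\mu2\sum_i\ln d_i'. \tag{3}$$

The first term is quadratic in $\delta$, and the second vanishes to third order. Reading off the two diagonal blocks of the Hessian gives

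$$\mu\|\delta\|_W^2=\|(\tau t,\tau\bar u+v^\tau)\|_Q^2+\|v^\tau\|_D^2+\|v^\ell\|_B^2+\tfrac\mu2\big(\|\tau\|^2+\|\ell\|^2\big). \tag{4}$$

This proves the lower bound on $W$.

Let $h=\|\delta\|_W\le1/10$. By (4), $|\tau_i|\le\sqrt2h$ and $|\ell_i-\tau_i|\le2h$. Hence $|d_i'/d_i-1|\le3h$, which gives (a). It also gives

$$\|v-\hat v\|_B\le\|Ev\|_{D^{-1}}\le3h\|v\|_D .$$

Since $\|\hat v\|_D\le\sqrt{2\mu}\,h$, we obtain $\|v\|_D=O(\sqrt\mu\,h)$ and $|\hat v^\top Ev|=O(\mu h^3)$. The Taylor remainder of the logarithms in (3) is also $O(\mu h^3)$. This proves (b).

Finally,

$$\Delta x=(\tau t,\tau\bar u+v^\tau)+(0,v^\ell)+(0,v-\hat v)$$

has $Q$-norm $O(\sqrt\mu\,h)$. Since $\Delta y=-A\Delta x/\mu$, we have $\|\Delta x\|_Q^2=\mu\|\Delta z\|^2$, and (c) follows. ∎

### 4.2 Charts

Fix an absolute constant $r>0$ with the following property. Whenever $\|C^\top WC-I\|\le1/4$ and $\|\xi\|\le2r$, Lemma 3 applies to $\delta=C\xi$, and the remainder in (b) is at most $\mu/8$. Let $\eta>0$ be smaller than a suitable absolute constant.

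**Definition 1.** A *chart at $\mu$* consists of a real $p>0$, a real matrix $C$ that is block diagonal with respect to $(t,\lambda)$, and a real quadratic polynomial $P$. With $G(\xi)=\Phi_\mu(p+C\xi)/\mu$, we require:

1. $\|C^\top W_\mu(p)C-I\|\le1/4$;
2. $\|\nabla G(0)\|\le\eta$;
3. $|G-P|\le1/4$ on the complex ball $\|\xi\|\le r$.

Let $\Sigma=\operatorname{diag}(I_n,-I_n)$. The symmetric part of $\Sigma\nabla^2G(0)$ is $C^\top WC$. Therefore $\|\nabla^2G(0)^{-1}\|\le4/3$, however large the mixed derivatives may be.

**Lemma 4.** *Let $(p,C,P)$ be a chart at $\mu$, and let $(1-\eta/n)\mu\le\mu'\le\mu$. Put*

$$\chi=\tfrac12(\mu'-\mu)\sum_i\ln d_i(p),\qquad \bar G(\xi)=\frac{\Phi_{\mu'}(p+C\xi)-\chi}{\mu},\qquad R=\bar G-P .$$

*(a) $G$ has a real stationary point $\xi^*$ with $\|\xi^*\|\le4\eta$, and $z_\mu(p+C\xi^*)=z(\mu)$.*

*(b) For complex $\|\xi\|\le2r$, we have $\|z_{\mu'}(p+C\xi)\|=O(\sqrt n)$ and $|\bar G-G|=O(\eta)$. In particular, $|R|\le1/2$ for $\|\xi\|\le r$.*

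*Proof.* Lemma 3(b) and the Cauchy estimates give $\|\nabla^2G(\xi)-\nabla^2G(0)\|=O(\|\xi\|)$. So the map

$$\xi\mapsto\xi-\nabla^2G(0)^{-1}\nabla G(\xi)$$

is a contraction of the real ball of radius $4\eta$. Its fixed point is stationary, and Lemma 2 gives (a).

Lemmas 1 and 3(c) now give $\|z_\mu(p+C\xi)\|=O(\sqrt n)$. For $\nu\in[\mu',\mu]$, subtracting the linear systems at $\mu$ and $\nu$ gives

$$\|w_\nu-w_\mu\|\le\frac{\mu-\nu}{\nu}\|w_\mu\|.$$

So the same bound holds for $z_\nu$. By stationarity in $u$,

$$\partial_\nu\Phi_\nu=\tfrac12\Big(x^\top x-y^\top y+\sum_i\ln d_i\Big).$$

By Lemma 3(a), this differs from $\frac12\sum_i\ln d_i(p)$ by $O(n)$. Integrating over $[\mu',\mu]$ proves (b). ∎

### 4.3 The central path near the optimum

A direct application of the implicit function theorem gives a radius of analyticity of order $\kappa^{-2}$. Monotonicity allows us to remove one factor of $\kappa$.

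**Lemma 5.** *Under Assumption 2 the optimal solution is unique. The path $z(\mu)$ extends holomorphically to the disc $|\mu|\le\rho=c_0\sigma^{3/2}/(\sqrt n\kappa)$, where $c_0>0$ is an absolute constant. On this disc $\|z\|\le2$, and $z(0)=z^*$.*

*Proof.* Decompose $\mathbb R^K$ into $\mathsf B=\ker S$, $\mathsf N=\ker X$ and their orthogonal complement $\mathsf T$. By strict complementarity, each cone is of one of three kinds:

- its whole block lies in $\mathsf B$;
- its whole block lies in $\mathsf N$;
- $x_i^*=\alpha_i(1,\omega)$ and $s_i^*=\beta_i(1,-\omega)$, with $\|\omega\|=1$ and $\alpha_i,\beta_i\ge\sigma/2$.

In the third case $(1,\omega)\in\mathsf B$ and $(1,-\omega)\in\mathsf N$. The vectors $(0,v)$ with $v\perp\omega$ lie in $\mathsf T$, and on them $X=\alpha_iI$ and $S=\beta_iI$.

*Linear estimates.* For complex $\varrho=(f_1,f_2,k)$, let $\Delta=(\Delta x,\Delta y,\Delta s)$ solve

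$$A\Delta x=f_1,\qquad \Delta s+A^\top\Delta y=f_2,\qquad S\Delta x+X\Delta s=k .$$

On $\mathsf T$, put

$$\hat x=(S/X)^{1/2}\Delta x_{\mathsf T},\qquad \hat s=(X/S)^{1/2}\Delta s_{\mathsf T},\qquad \hat k=(XS)^{-1/2}k_{\mathsf T},$$

so that $\hat x+\hat s=\hat k$. Define the norm

$$\|\varrho\|_\#=\kappa\|(f_1,f_2,k_{\mathsf B},k_{\mathsf N})\|+\sqrt\kappa\,\|\hat k\| .$$

With $\nu=\|\varrho\|_\#$, we claim that

$$\|\Delta\|=O(\nu),\qquad \|(\Delta x_{\mathsf N},\Delta s_{\mathsf B})\|\le\frac\nu{\kappa\sigma},\qquad \|\hat x\|+\|\hat s\|=O\Big(\frac\nu{\sqrt{\kappa\sigma}}\Big). \tag{5}$$

We have $M\Delta z=(f_1,k-Xf_2)$, so for the first bound only the contribution of $k_{\mathsf T}$ needs an argument. Let $\gamma=(\gamma_x,\gamma_y)$ be a real unit vector, and put $(a,h)=M^{-\top}\gamma$. Then $A^\top a+Sh=\gamma_x$ and $-AXh=\gamma_y$. Consequently

$$h^\top XSh=(Xh)^\top\gamma_x+\gamma_y^\top a\le3\kappa,$$

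and so

$$|\gamma^\top M^{-1}(0,k_{\mathsf T})|=|h^\top(XS)^{1/2}\hat k|\le\sqrt{3\kappa}\,\|\hat k\|.$$

This proves the first bound in (5). The second follows by restricting the third equation to $\mathsf N$ and $\mathsf B$.

For the third bound, use $\Delta x^*\Delta s=\Delta x^*f_2-f_1^*\Delta y$. Subtracting the $\mathsf B$ and $\mathsf N$ components and applying the first two bounds gives $|\hat x^*\hat s|=O(\nu^2/(\kappa\sigma))$. It remains to note that

$$\|\hat x\|^2+\|\hat s\|^2=\|\hat k\|^2-2\operatorname{Re}\hat x^*\hat s .$$

*Bilinear estimate.* Let $\Delta'$ correspond to $\varrho'$, with norm $\nu'$. The part of $\Delta x\circ\Delta s'$ outside $\mathsf T$ is

$$\Delta x_{\mathsf B}\circ\Delta s'_{\mathsf B}+\Delta x_{\mathsf N}\circ\Delta s'_{\mathsf N}+\big((\hat x_i^\top\hat s_i')e_i\big)_i .$$

By (5), its norm is $O(\nu\nu'/(\kappa\sigma))$. The part in $\mathsf T$, multiplied by $(XS)^{-1/2}$, has blocks

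$$(\Delta x_{i0}/\alpha_i)\hat s_i'+(\Delta s_{i0}'/\beta_i)\hat x_i .$$

Its norm is $O(\nu\nu'/(\sigma\sqrt{\kappa\sigma}))$. Therefore

$$\|(0,0,\Delta x\circ\Delta s')\|_\#=O(\nu\nu'\sigma^{-3/2}).$$

*Fixed point.* The point $z^*+\Delta z$ solves the equations in (1) exactly when

$$\varrho=\mu\,(-y^*-\Delta y,\ x^*+\Delta x,\ e)-(0,0,\Delta x\circ\Delta s).$$

Since $e$ has no component in $\mathsf T$, the right side has norm $O(\sqrt n\kappa|\mu|)$ at $\varrho=0$. On the ball of radius $\nu$, its Lipschitz constant is $O(\kappa|\mu|+\nu\sigma^{-3/2})$. Take $\nu$ to be a small constant times $\sigma^{3/2}$, and then take $c_0$ small. For $|\mu|\le\rho$ we obtain a contraction. Its fixed point is holomorphic in $\mu$ and has $\|\Delta\|\le1$.

At $\mu=0$, this shows that $z^*$ is isolated in the convex set of optimal solutions, and hence unique. Lemma 1 then gives $z(\mu)\to z^*$. So the fixed point agrees with $z(\mu)$ for small $\mu>0$, and by analyticity on all of $(0,\rho]$. ∎

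## 5 Analysis of the Quantum Interior Point Method

### 5.1 The quantum linear system

We need $\Phi_\mu$ at resolution $\mu$. Solving for $w$ and then amplifying would cost at least $1/\mu^2$. A bordered matrix performs both tasks in a single inversion.

**Lemma 6.** *In the setting of Lemma 4, let $\mu\le\mathrm{poly}(n)$, and let a control register hold a complex $\xi$ with $\|\xi\|\le r$. Using $\tilde O(\mathrm{poly}(n)/\mu)$ queries and gates, we can encode $R(\xi)$ with normalization $1$, and $z_{\mu'}(p+C\xi)$ with normalization $\mathrm{poly}(n)$.*

*Proof.* Evaluate $H,g,w,\varphi,t,d$ at $\mu'$ and $p+C\xi$. Let $\Gamma$ multiply $u_i$ by $(1+|d_i|)^{-1/2}$ and leave $y$ unchanged. Put $\beta=\chi+\mu(P(\xi)-1)$ and

$$N=\begin{pmatrix}\Gamma H\Gamma&\Gamma g\\ g^\top\Gamma&\gamma\end{pmatrix},\qquad \gamma=2(\varphi+c_t^\top t-\beta).$$

By (2), the Schur complement of $\Gamma H\Gamma$ in $N$ is $2(\Phi_{\mu'}-\beta)=2\mu(1+R)$. Hence

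$$N^{-1}=\begin{pmatrix}(\Gamma H\Gamma)^{-1}&0\\0&0\end{pmatrix}+\frac1{2\mu(1+R)}\begin{pmatrix}\Gamma^{-1}w\\1\end{pmatrix}\begin{pmatrix}\Gamma^{-1}w\\1\end{pmatrix}^{\!\top}. \tag{6}$$

By Lemma 4, $\|w\|$ and $\|g\|$ are $O(\sqrt n)$. Thus $|\gamma|=|2\mu(1+R)-g^\top w|\le\mathrm{poly}(n)$. Every block of $N$ is built from the input unitaries and known bounded coefficients, so $N$ can be encoded with normalization $\mathrm{poly}(n)$ using $O(1)$ queries.

Next we bound the inverse. Change the sign of the second block row of $\Gamma H\Gamma$. By Lemma 3(a), the result has Hermitian part $\succeq\min\{\mu',1/2\}I$. The same sign change in $Hw=-g$ gives

$$\sum_i\operatorname{Re}d_i\,\|u_i\|^2\le\|w\|\|g\|,$$

and so $\|\Gamma^{-1}w\|^2=O(n)$. Since $|1+R|\ge1/2$, (6) yields $\|N^{-1}\|\le\mathrm{poly}(n)/\mu$.

Invert $N$. This encodes the last column of $2\mu N^{-1}$, which is $(\Gamma^{-1}w,1)/(1+R)$, with normalization $\mathrm{poly}(n)$. Inverting its last entry gives $1+R$. Subtracting $1$ and amplifying gives $R$. Multiplying the other entries by $(1+R)\Gamma$ and adding the known vector $t$ gives $z_{\mu'}$. ∎

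### 5.2 The algorithm and its convergence

Set $a=c_1/n^2$, where $c_1>0$ is a small absolute constant, and set $\eta=a^2$.

---

**Algorithm 1.** Quantum interior point method for SOCO

**Input:** a target $\hat\mu\in(0,1]$ and an error $\epsilon$.

Set $\mu=n/\eta^2$, $p=(\mathbf 1,\mu\mathbf 1)$ and $C=\operatorname{diag}(\sqrt{2/3}\,I,\sqrt2\,\mu I)$. Let $P$ be the quadratic Taylor polynomial of $\varphi(p+C\xi)/\mu$ at $0$.

**while** $\mu>\hat\mu$:

1. Set $\mu'=\max\{\hat\mu,(1-\eta/n)\mu\}$.
2. Estimate the value, gradient and Hessian of $R$ at $0$, each to accuracy $\eta^2$. Add the resulting quadratic polynomial to $P$, and call the sum $\tilde P$.
3. Let $\xi_1$ be the stationary point of $\tilde P$. Let $V$ be the inverse square root of the symmetric part of $\Sigma\nabla^2\tilde P$.
4. Set $p\leftarrow p+C\xi_1$, $\ C\leftarrow CV$, $\ P(\xi)\leftarrow(\mu\tilde P(\xi_1+V\xi)+\chi)/\mu'$, and $\mu\leftarrow\mu'$.

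Perform Step 2 once more with $\mu'=\mu$, and set $P\leftarrow\tilde P$.

**Output:** the circuit of Section 5.3.

---

**Lemma 7.** *With probability at least $1-\epsilon$, the algorithm maintains a chart at $\mu$ throughout. It uses $\tilde O(\mathrm{poly}(n)/\hat\mu)$ queries and gates. At the end, $R=G-P$ has value, gradient and Hessian of norm at most $\eta^2$ at $0$.*

*Proof.* When $A$, $b$ and $c$ vanish, $\Phi_\mu=\varphi$. In that case the initial point is stationary and $C^\top WC=I$. By (2), the actual data change $G$ by $O(\sqrt n/\mu+n/\mu^2)=O(\eta^2)$ on $\|\xi\|\le2r$. The Cauchy estimates show that the initial triple is a chart.

Now suppose that we have a chart. Since $|R|\le1/2$ on a complex ball, the third derivative of $R$ is $O(1)$ near $0$. Step 2 can therefore be done by finite differences, from $\mathrm{poly}(n)$ real values of $R$, each to accuracy $1/\mathrm{poly}(n)$. We obtain these values from Hadamard tests on the encoding of Lemma 6. Making all estimates succeed with total probability $1-\epsilon$ costs a logarithmic factor.

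The polynomial $\tilde P$ matches the quadratic Taylor polynomial of $\bar G$ to within $\eta^2$. By Lemma 4(b), it matches that of $G$ to within $O(\eta)$. Hence $\|\xi_1\|=O(\eta)$, and $V$ is block diagonal with $\|V\|\le1.2$. The third derivative of $\bar G$ equals that of $R$, so

$$\|\nabla\bar G(\xi_1)\|=O(\eta^2),\qquad \|\nabla^2\bar G(\xi_1)-\nabla^2\tilde P\|=O(\eta).$$

The function $G$ of the new triple is $(\mu\bar G(\xi_1+V\xi)+\chi)/\mu'$. Conditions 1 and 2 of Definition 1 therefore hold with left sides $O(\eta)$ and $O(\eta^2)$, respectively. For $\|\xi\|\le r$ we have $\|\xi_1+V\xi\|\le2r$, and there $|\bar G-\tilde P|\le1/8+O(\eta)$. This gives condition 3. The same bound shows that the final update of $P$ preserves the chart.

There are $O((n/\eta)\log(n/(\eta\hat\mu)))$ iterations, so the cost follows from Lemma 6.

It remains to bound the classical precision. By Lemmas 2–4, $t_i$ and $\lambda_i$ are within a factor $2$ of $x_{i0}(\mu)$ and $s_{i0}(\mu)$. These are at most $\mathrm{poly}(n)$, and their product is at least $\mu$. By (2) and (4), all entries of $C$, $C^{-1}$ and $P$ are then at most $\mathrm{poly}(n/\hat\mu)$. Rounding to $O(\log(n/(\hat\mu\epsilon)))$ bits is absorbed by the slack above. ∎

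### 5.3 Refinement without measurement

The final chart locates the saddle point $\xi^*$ only to accuracy $1/\mathrm{poly}(n)$. We now evaluate $z_\mu$ at $\xi^*$ without learning anything more about $\xi^*$. Define

$$T(\xi)=\xi-(\nabla^2P)^{-1}\nabla G(\xi)=-(\nabla^2P)^{-1}\big(\nabla P(0)+\nabla R(\xi)\big).$$

Then $T(\xi^*)=\xi^*$ and $\|(\nabla^2P)^{-1}\|\le2$. By Lemmas 3 and 7, for $\|\xi\|\le r$,

$$\|\nabla R\|=O(\eta^2+\|\xi\|^2),\qquad \|\nabla^2R\|=O(\eta^2+\|\xi\|).$$

The polydisc $|\xi_j|\le2a$ lies in the ball of radius $r/2$. For small $c_1$, we have on this polydisc

$$\|T\|=O(\eta+na^2)\le\frac a{16n},\qquad \|T'\|\le\frac12 . \tag{7}$$

For $F$ holomorphic on the polydisc, let $\mathcal I(F)$ be the mean of

$$F(\xi)\prod_{j=1}^{2n}\big(1-T_j(\xi)/\xi_j\big)^{-1}$$

over the torus $|\xi_1|=\dots=|\xi_{2n}|=a$. The next lemma is a form of the Lagrange–Good formula [10].

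**Lemma 8.** *We have $\mathcal I(F)=F(\xi^*)\,\mathcal I(1)$ and $|\mathcal I(1)-1|\le1/2$.*

*Proof.* First let $F=(\xi_j-T_j)h$, with $h$ holomorphic. The integrand is then

$$\xi_jh\prod_{k\ne j}(1-T_k/\xi_k)^{-1}.$$

Fix the other coordinates on their circles. By (7), this is holomorphic for $|\xi_j|\le a$, and it vanishes at $\xi_j=0$. So $\mathcal I(F)=0$.

For general $F$, let bars denote averages over the segment from $\xi^*$ to $\xi$. Then $\xi-T(\xi)=(I-\overline{T'})(\xi-\xi^*)$, and therefore

$$F(\xi)-F(\xi^*)=\overline{\nabla F}^{\,\top}(I-\overline{T'})^{-1}(\xi-T(\xi)).$$

The right side is a sum of functions of the first kind, which proves the identity.

Finally, $|T_j/\xi_j|\le1/(8n)$ whenever $a/2\le|\xi_j|\le2a$. So the product of the $2n$ factors $1-T_j/\xi_j$ is within $e^{1/4}-1$ of $1$, and its reciprocal is within $1/2$ of $1$. ∎

**Theorem 1.** *Under Assumption 1, let $\mu\in(0,1]$. With probability at least $1-\epsilon$, Algorithm 1 outputs a circuit that encodes $z(\mu)$ with normalization $O(\sqrt n)$ and error $\epsilon$. Both the algorithm and the circuit use $\tilde O(\mathrm{poly}(n)/\mu)$ queries and gates.*

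*Proof.* Let $Z(\xi)=z_\mu(p+C\xi)$. Lemmas 4 and 8 give $z(\mu)=\mathcal I(Z)/\mathcal I(1)$.

Both integrands are holomorphic and bounded by $O(\sqrt n)$ where $a/2\le|\xi_j|\le2a$ for all $j$. Replace the circles, one at a time, by $J$ equally spaced points. The total error is $O(n^{3/2}2^{-J})$, so we may take $J=O(\log(n/(\mu\epsilon)))$, a power of two. The uniform superposition over the resulting grid occupies $2n\log J$ qubits.

Controlled on the grid point $\xi$, we proceed as follows.

1. Let $\mathbf e_k$ be the $k$-th coordinate vector. The derivative $\partial_kR(\xi)$ is the mean of $4R(\xi+r\omega\mathbf e_k/4)/(r\omega)$ over $|\omega|=1$. Using $J$ points and Lemma 6, encode $T_j(\xi)/\xi_j$ as a linear combination with normalization $\mathrm{poly}(n)$.
2. By (7), this encoding can be amplified to normalization $1/(4n)$. Then $1-T_j/\xi_j$ has normalization $1+1/(4n)$, and the product over all $j$ has normalization at most $e^{1/2}$.
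3. Invert this product, and multiply it by the encoding of $Z(\xi)$ from Lemma 6.

Averaging over the grid encodes $\mathcal I(Z)$. Omitting the factor $Z$ encodes $\mathcal I(1)$. Invert the latter, multiply, and amplify using Lemma 1.

The nesting depth is constant, and each layer makes $\tilde O(\mathrm{poly}(n))$ calls to the layer below. Lemmas 6 and 7 now give the stated cost. ∎

### 5.4 Overall running time

The cost in Theorem 1 diverges as $\mu\to0$. We reach the optimum by extrapolation.

**Theorem 2.** *Under Assumption 1, suppose that we are given an integer $q\ge1$, a radius $\rho\in(0,1]$ and a bound $\Lambda\ge1$. Suppose that $\zeta\mapsto z(\rho\zeta^q)$ extends holomorphically to $|\zeta|\le1$, with norm at most $\Lambda$. Then the conclusion of Theorem 1 holds for the optimal solution $z(0)$, with*

$$\rho^{-1}\,\mathrm{poly}\big(n,q,\log\tfrac\Lambda{\rho\epsilon}\big)\cdot\big(O(\log\tfrac\Lambda\epsilon)\big)^{2q}$$

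*queries. Such $q,\rho,\Lambda$ exist for every instance satisfying Assumption 1.*

*Proof.* Take the Chebyshev nodes of $[0,1/4]$,

$$\zeta_j=\tfrac14\sin^2\tfrac{(2j-1)\pi}{4J}\ \ge\ \frac1{16J^2},\qquad j=1,\dots,J.$$

Let $\gamma_j$ be the Lagrange weights for evaluation at $0$. The Lebesgue constant of these nodes is $O(\log J)$, so $\sum_j|\gamma_j|=O(\log J)$.

On $[0,1/4]$, the Taylor polynomial of degree $J-1$ has error $O(\Lambda4^{-J})$, and interpolation reproduces it exactly. Hence

$$\Big\|z(0)-\sum_j\gamma_j\,z(\rho\zeta_j^q)\Big\|=O(\Lambda4^{-J}\log J).$$

Take $J=O(\log(\Lambda/\epsilon))$. Apply Theorem 1 at each $\mu=\rho\zeta_j^q$, form the linear combination, and amplify. The limit $z(0)$ is optimal by Lemma 1.

For the last claim, $z(\mu)$ is semialgebraic and bounded. It therefore has a convergent Puiseux expansion at $0$ with nonnegative exponents. ∎

**Theorem 3.** *Under Assumptions 1 and 2, there is an algorithm that, with probability at least $1-\epsilon$, outputs a circuit encoding $z^*$ with normalization $O(\sqrt n)$ and error $\epsilon$. Both the algorithm and the circuit use*

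$$\mathcal C=\tilde O\big(\mathrm{poly}(n)\,\kappa\,\sigma^{-3/2}\big)$$

*queries and gates. With $\sigma=1/\kappa$, the number of queries is $\mathrm{poly}(\kappa,\log(1/\epsilon))$. Moreover:*

*(a) given $0<\nu\le\|x^*\|$, the state $|x^*\rangle$ can be prepared to trace distance $\epsilon$ at cost $\tilde O(\sqrt n\,\mathcal C/\nu)$;*

*(b) given an encoding of a unit vector $h$ with normalization one, $h^\top z^*$ can be estimated to additive error $\delta$, with probability $2/3$, at cost $\tilde O(\sqrt n\,\mathcal C/\delta)$.*

*Proof.* By Lemma 5, Theorem 2 applies with $q=1$, $\Lambda=2$ and $\rho=c_0\sigma^{3/2}/(\sqrt n\kappa)$. For the second statement, use $n\le9\kappa^2$. Part (a) follows by fixed-point amplitude amplification, with encoding error $O(\epsilon\nu)$. Part (b) follows by amplitude estimation, with encoding error $\delta/2$. ∎

### 5.5 A lower bound

The next result uses the polynomial method [4]. Its hard instances are linear systems, for which bounds of this form are known. We include the proof to show that they satisfy our assumptions.

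**Theorem 4.** *Let $\kappa\ge60$, and let $\epsilon$ and $\delta$ be below a suitable absolute constant. Consider instances satisfying Assumptions 1 and 2 with $n=1$, $\sigma=1/5$ and $\|x^*\|\ge1/2$. In the worst case, preparing $|x^*\rangle$ to trace distance $\epsilon$ requires $\Omega(\kappa\log(1/\epsilon))$ queries. Estimating one coordinate of $x^*$ to error $\delta$ requires $\Omega(\kappa/\delta)$ queries.*

*Proof.* Let $h=6/\kappa$ and $\phi\in[h,2h]$. Take one cone of dimension two, with

$$A=\operatorname{diag}(1,\sin\phi),\qquad b=(1/2,\,h/4),\qquad c=0.$$

Then $x^*=(1/2,\,h/(4\sin\phi))$, while $y^*$ and $s^*$ vanish. We have $X\succeq I/5$ and $M=\operatorname{diag}(A,-XA^\top)$, so $\|M^{-1}\|\le\kappa$. Encode $A$ using a rotation by $\phi$.

After $\mathcal T$ queries, the probability $\pi(\phi)$ of observing the second coordinate is a trigonometric polynomial of degree at most $2\mathcal T$. It lies in $[0,1]$ for all real $\phi$, so Bernstein's inequality gives $|\pi(\phi)|\le e^{2\mathcal T|\operatorname{Im}\phi|}$. Put

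$$F(\phi)=\pi(\phi)\big(1+4h^{-2}\sin^2\phi\big)-1 .$$

Correctness gives $|F|\le17\epsilon$ on $[h,2h]$. On the disc $|\phi|\le10h$ we have $|F|=O(e^{20\mathcal Th})$. At the point $\phi_0$ with $\sin\phi_0=ih/2$ and $|\phi_0|\le h/2$, we have $F(\phi_0)=-1$.

Slit the disc along $[h,2h]$. Seen from $\phi_0$, the slit has harmonic measure at least an absolute constant $\omega>0$. The two-constants theorem gives

$$1\le(17\epsilon)^\omega\,O(e^{20\mathcal Th}).$$

Hence $\mathcal T=\Omega(\log(1/\epsilon)/h)$.

For the second claim, compare $\phi=h$ with $\phi=h(1+100\delta)$. The second coordinates of $x^*$ differ by more than $2\delta$, while the oracles differ by $O(h\delta)$ in norm. Distinguishing them takes $\Omega(1/(h\delta))$ queries. ∎

## 6 Conclusion

With a fixed number of cones and a fixed margin of strict complementarity, preparing the solution of a nondegenerate SOCO problem costs as many queries as solving a linear system with the same condition number, up to logarithmic factors. Two features of QIPMs turn out to be avoidable when a quantum state is an acceptable output. The iterates need not be read out, because $2n$ scalars determine them. High precision needs no classical residuals, because the solution is a ratio of two contour integrals that can be evaluated coherently.

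The optimal dependence on $n$ and $\sigma$ remains open. So does the question of whether the polylogarithmic factor in $1/\epsilon$ can be reduced to the single logarithm of Theorem 4.
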